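\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\I}{\Rightarrow}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\vu}{\mathsf{u}}
\newcommand{\vv}{\mathsf{v}}
\newcommand{\vc}{\mathsf{c}}
\newcommand{\vx}{\mathsf{x}}
\newcommand{\vy}{\mathsf{y}}
\newcommand{\vz}{\mathsf{z}}
\newcommand{\vq}{\mathsf{q}}
\newcommand{\Ax}{\ensuremath{(\mathrm{Ax})}}
\newcommand{\Cut}{\ensuremath{(\mathrm{Cut})}}
\newcommand{\Dra}{\ensuremath{(\mathrm{Dra})}}
\newcommand{\Lin}{\ensuremath{(\mathrm{Lin})}}

\begin{document}

\title{Monoidal functional dependencies over\\ prescribed structures of degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
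\noindent
Vychodil proved that two Armstrong-like rules are complete for monoidal functional dependencies when degrees range over all integral commutative partially ordered monoids. We study what becomes of this theorem when the degrees are prescribed, for finite theories and for rules whose premises and conclusions are dependencies. For the class of all t-norms on a nontrivial bounded lattice, the two rules are complete exactly when every finite poset embeds into the lattice. If this fails and the lattice has a four-element chain, no system with boundedly many premises per rule is sound and complete. For a class of linearly ordered integral commutative monoids, or of residuated lattices of bounded width, a finite sound and complete system exists exactly when $b\leq a\otimes a$ implies $a\otimes b=b$ throughout the class. Only two nontrivial logics arise in this way: the classical one and that of the drastic t-norm, which we axiomatize by one additional rule.
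\end{abstract}

\section{Introduction}

A database which measures similarity of values by degrees can impose constraints that ordinary functional dependencies cannot express. In a table of used cars, the formula
\begin{align}
(\mathtt{AGE}\mathbin{\&}\mathtt{MILEAGE})\I\mathtt{VALUE} \label{eq:cars}
\end{align}
may require that, for any two cars, the similarity of their ages and the similarity of their mileages, combined by an operation $\otimes$, give a lower bound on the similarity of their values. Vychodil~\cite{Vy} calls such formulas \emph{monoidal functional dependencies} (MFDs). His main theorem says that two rules, \Ax{} and \Cut, derive exactly the consequences which hold in \emph{all} integral commutative partially ordered monoids of degrees, or equivalently in all complete residuated lattices.

The designer of a database usually knows more about the degrees. They come from a given scale, such as $[0,1]$, a finite chain, or a product of a few chains. Often $\otimes$ is a given triangular norm (t-norm) as well. Constraints like~\eqref{eq:cars} then have more consequences. An example in~\cite[Remark~6]{Vy} shows that \Ax{} and \Cut{} miss some of them on linear scales, and completeness over the classes of algebras used in fuzzy logics is listed there as an open problem. One would hope to recover a system in the style of Armstrong~\cite{Ar} by adding a few rules. We determine when this can be done in two settings.

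First, let the scale be a bounded lattice $\Lambda$ with at least two elements, and let $\otimes$ range over all t-norms on $\Lambda$. Theorem~\ref{th:scales} shows that there are four cases.
\begin{itemize}
\item If $\Lambda$ has two elements, the logic is the classical one.
\item If the longest chains of $\Lambda$ have three elements, one new rule suffices.
\item If every finite poset embeds into $\Lambda$, then \Ax{} and \Cut{} suffice.
\item Otherwise no sound system is complete, even an infinite one, as long as the number of premises in its rules is bounded.
\end{itemize}
The third case strengthens the theorem of~\cite{Vy}, for finite theories, to completeness over a single lattice. The other cases show that its hypothesis is necessary.

Second, let the operations be prescribed too. We allow any class of linear structures and any class of residuated lattices with a common finite bound on their antichains. This covers every set of t-norms on $[0,1]$, without continuity assumptions, and every finite residuated lattice. Theorem~\ref{th:classes} shows that such a class has a finite sound and complete system iff its members satisfy
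\begin{align}
b\leq a\otimes a \quad\text{implies}\quad a\otimes b=b. \label{eq:crit}
\end{align}
In that case its logic is trivial, classical, or the logic of the drastic t-norm. For instance, the minimum is the only continuous t-norm with a finite system.

Section~\ref{sec:prelim} fixes the algebraic terminology and Section~\ref{sec:syntax} the logical one. Section~\ref{sec:compl} contains the completeness theorems and Section~\ref{sec:incompl} the negative results. The two classifications are derived in Section~\ref{sec:class}. Section~\ref{sec:rel} transfers them to relations and gives examples. Earlier work is discussed in Section~\ref{sec:related} and open problems in Section~\ref{sec:concl}.

\section{Preliminaries}\label{sec:prelim}

By a \emph{pomonoid} we always mean an integral commutative one: a commutative monoid with a partial order in which multiplication is monotone and the neutral element $1$ is greatest. We write $ab$ for $a\otimes b$. An \emph{embedding} of posets preserves and reflects the order. An embedding of pomonoids is, in addition, a monoid homomorphism. A \emph{t-norm} on a bounded lattice is an operation which makes it a pomonoid. If no lattice is named, it is $[0,1]$. The \emph{drastic} t-norm has $ab=0$ for all $a,b\neq1$.

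A pomonoid is \emph{join-distributive} if binary joins exist and $a(b\vee c)=ab\vee ac$. Linear pomonoids have this property. So do \emph{residuated lattices}, which we take, as in~\cite{Vy}, to be pomonoids on bounded lattices in which each set $\{c;\,ac\leq b\}$ has a greatest element.

We denote by $\mathbf 1$ and $\mathbf 2$ the pomonoids with one and two elements, and by $\mathbf 3$ the chain $0<h<1$ with $h^2=0$. If $a\neq a^2=a^3$, then $\{a^2,a,1\}$ is a copy of $\mathbf 3$. An element has \emph{infinite order} if its powers are pairwise distinct. Otherwise it has \emph{finite order}, and $a^t=a^{t+1}$ for some $t$.

Throughout, $\K$ is a nonempty class of pomonoids. It \emph{omits} a poset $P$ if $P$ embeds into none of its members. It has \emph{bounded width} if it omits a finite antichain. We put $[n]=\{1,\dots,n\}$.

\section{Dependencies over a Class: Syntax and Semantics}\label{sec:syntax}

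Letters $A,B,\dots$ denote finite multisets of variables from a denumerable set. We write $AB$ for the multiset sum and $\top$ for the empty multiset. An MFD, or \emph{formula}, is an expression $A\I B$, and a \emph{theory} is a set of formulas. An \emph{evaluation} $e$ maps variables to a pomonoid and extends to multisets by multiplication. It \emph{satisfies} $A\I B$ if $e(A)\leq e(B)$, and it is a \emph{model} of $\Gamma$ if it satisfies all members of $\Gamma$. We write $\Gamma\models_\K\varphi$ if every model of $\Gamma$ in a member of $\K$ satisfies $\varphi$.

A \emph{rule} consists of finitely many formulas as premises and one formula as its conclusion. Its instances arise by substituting multisets for variables. The rules of~\cite{Vy} are
\begin{align*}
\frac{}{AB\I B}\ \Ax, \qquad\qquad \frac{A\I B,\quad BC\I D}{AC\I D}\ \Cut,
\end{align*}
and $\vdash$ denotes provability by them. They yield transitivity and allow two formulas to be multiplied side by side. We use the following results of~\cite{Vy}.
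\begin{itemize}
\item[(V1)] For every $\Gamma$, the multisets modulo mutual provability form a pomonoid. Its canonical evaluation satisfies exactly the formulas provable from $\Gamma$ (proof of Theorem~3 there).
\item[(V2)] Each pomonoid embeds into the residuated lattice of its down-sets. If $\Gamma$ is finite and $\Gamma\nvdash\varphi$, some model of $\Gamma$ in a finite residuated lattice refutes $\varphi$ (proofs of Theorems~5 and~7, using~\cite{BA}).
\item[(V3)] $\Gamma\vdash A\I B$ iff $A$ can be transformed into some $BC$ by finitely many steps, each replacing $EG$ by $FG$ for some $E\I F\in\Gamma$ (Theorem~8).
\item[(V4)] Provability by \Ax, \Cut{} and the axiom $A\I AA$ coincides with $\models_{\mathbf 2}$ (Theorem~6).
\end{itemize}

A set of rules is an \emph{axiomatization} of $\K$ if, for every finite $\Gamma$, it derives from $\Gamma$ exactly the $\varphi$ with $\Gamma\models_\K\varphi$. It is \emph{$k$-ary}, where $k\geq1$, if each of its rules has at most $k$ premises. A $k$-ary axiomatization may be infinite. Every finite axiomatization is $k$-ary for some $k$.

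We write $\Gamma\vdash^k_\K\varphi$ if $\varphi$ ends a sequence of formulas each of which is in $\Gamma$ or is entailed over $\K$ by at most $k$ earlier ones. Clearly,
\begin{align}
\begin{gathered}
\text{if $\K$ has a $k$-ary axiomatization and $\Gamma$ is finite,}\\
\text{then } \Gamma\models_\K\varphi \text{ implies } \Gamma\vdash^k_\K\varphi.
\end{gathered}\label{eq:local}
\end{align}

\begin{remark}
Derivations may use additional variables and arbitrarily long formulas, but every line is an MFD. Our negative results therefore do not conflict with the finite Hilbert systems of fuzzy logics~\cite{Ha}, whose proofs use nested implications.
\end{remark}

\section{Completeness}\label{sec:compl}

For a bounded lattice $\Lambda$, let $\T(\Lambda)$ be the class of all pomonoids whose underlying poset is $\Lambda$. We first show that one sufficiently rich lattice carries all the countermodels needed for finite theories.

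\begin{theorem}[completeness over one lattice]\label{th:univ}
If every finite poset embeds into the bounded lattice $\Lambda$, then \Ax{} and \Cut{} axiomatize $\T(\Lambda)$.
\end{theorem}
\begin{proof}
By (V2), it is enough to embed the pomonoid of each finite residuated lattice $\mathbf M$ into a member of $\T(\Lambda)$. Let $j$ embed the power set of $M$, ordered by inclusion, into $\Lambda$. Put
\[
\iota(a)=\bigvee\bigl\{j(\{b\});\ b\in M,\ a\nleq b\bigr\}.
\]
Then $\iota$ preserves $0$ and binary joins. If $a\nleq b$, then $j(\{b\})\leq\iota(a)$ while $\iota(b)\leq j(M\setminus\{b\})$, so $\iota(a)\nleq\iota(b)$. Thus $\iota$ is an order embedding. For $s\in\Lambda$ there is a greatest $\rho(s)\in M$ with $\iota(\rho(s))\leq s$. The map $\rho$ is monotone and $\rho(\iota(a))=a$.

Define $*$ on $\Lambda$ by making $1$ neutral and putting $s*t=\iota(\rho(s)\rho(t))$ for $s,t\neq1$. We have $s*t\leq s\wedge t$, so $*$ is monotone and $\Lambda\setminus\{1\}$ is closed under it. For $s,t,t'\neq1$, both bracketings of their product give $\iota(\rho(s)\rho(t)\rho(t'))$. Hence $*$ is a t-norm. The map which sends $1$ to $1$ and agrees with $\iota$ elsewhere is the required embedding.
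\end{proof}

The next theorem uses one new rule:
\begin{align*}
\frac{A\I CD,\quad AC\I B,\quad AD\I B}{A\I B}\ \Dra.
\end{align*}

\begin{theorem}[drastic completeness]\label{th:dra}
For every theory $\Gamma$, we have $\Gamma\models_{\mathbf 3}A\I B$ iff $A\I B$ is derivable from $\Gamma$ by \Ax, \Cut{} and \Dra.
\end{theorem}
\begin{proof}
Let $e$ satisfy the premises of \Dra{} in $\mathbf 3$, with $e(A)\neq0$. Then $e(C)=1$ or $e(D)=1$, and the second or third premise gives $e(A)\leq e(B)$. So the rule is sound.

Write $E\preceq F$ if $E\I F$ is derivable, and suppose $A\not\preceq B$. By Zorn's lemma, choose a submonoid $\mathcal Z$ of the monoid of multisets which is maximal subject to $AG\not\preceq B$ for all $G\in\mathcal Z$. By maximality,
\begin{align}
X\notin\mathcal Z \quad\text{implies}\quad AGX^t\preceq B \text{ for some } G\in\mathcal Z \text{ and } t\geq1. \label{eq:max}
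\end{align}
The set $\mathcal Z$ is upward closed. Indeed, if $G'\in\mathcal Z$ and $G'\preceq X\notin\mathcal Z$, then~\eqref{eq:max} would give $AG(G')^t\preceq B$. Define
\[
f(X)=\begin{cases}
1 & \text{if } X\in\mathcal Z,\\
h & \text{if } X\notin\mathcal Z \text{ and } AG\preceq X \text{ for some } G\in\mathcal Z,\\
0 & \text{otherwise.}
\end{cases}
\]
Then $f$ is monotone with respect to $\preceq$, and $f(\top)=1$. We show that $f(XY)=f(X)f(Y)$.

Let $X\in\mathcal Z$. Monotonicity gives $f(XY)\leq f(Y)$. Equality holds because $Y\in\mathcal Z$ implies $XY\in\mathcal Z$, and $AG\preceq Y$ implies $AGX\preceq XY$.

Let $X,Y\notin\mathcal Z$. Then $XY\notin\mathcal Z$, and we must exclude $f(XY)=h$. In that case we can use~\eqref{eq:max} and multiply three members of $\mathcal Z$ to obtain $G\in\mathcal Z$ and $t\geq1$ such that $A'=AG$ satisfies
\[
A'\preceq XY,\qquad A'X^t\preceq B,\qquad A'Y^t\preceq B.
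\]
For $s\geq1$ we have $A'X^s\preceq XX$. Hence \Dra{} with $C=D=X$ turns $A'X^{s+1}\preceq B$ into $A'X^s\preceq B$. It follows that $A'X\preceq B$, and likewise $A'Y\preceq B$. One more use of \Dra{} gives $A'\preceq B$, a contradiction.

Thus $f$ is an evaluation, and by monotonicity it is a model of $\Gamma$. We have $f(A)\geq h$. Also $f(B)=0$, because $AB\preceq B$ excludes $B\in\mathcal Z$ and no $G\in\mathcal Z$ has $AG\preceq B$.
\end{proof}

For linear structures, the usual linear extension argument of fuzzy logic (cf.~\cite{CHN}) gives an infinite system. A \emph{route} from $A$ to $B$ with \emph{gaps} $(X_1,Y_1),\dots,(X_t,Y_t)$ is a sequence
\[
A\I C_1X_1,\quad C_1Y_1\I C_2X_2,\quad\dots,\quad C_tY_t\I B.
\]
For $t=0$ it is the single formula $A\I B$. The scheme \Lin{} infers $A\I B$ from the formulas of finitely many routes from $A$ to $B$, provided that every total preorder on multisets contains all the gaps of at least one of these routes.

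\begin{theorem}[linear completeness]\label{th:lin}
For arbitrary theories, \Ax, \Cut{} and \Lin{} are sound and complete over the linear pomonoids, and also over the left-continuous t-norms.
\end{theorem}
\begin{proof}
Let $e$ be a linear model of the premises of \Lin. The relation $e(X)\leq e(Y)$ is a total preorder, and a route whose gaps it contains yields $e(A)\leq e(B)$.

Suppose $A\I B$ is not derivable from $\Gamma$. Consider the routes from $A$ to $B$ which consist of formulas $\varphi$ with $\Gamma\vdash\varphi$. For any finitely many of them, some total preorder misses a gap of each. By propositional compactness, one total preorder $\sqsubseteq$ misses a gap of every such route. Let $\Gamma'=\Gamma\cup\{X\I Y;\ X\sqsubseteq Y\}$. If $\Gamma'\vdash A\I B$, we could cut the sequence given by (V3) at the steps using the added formulas, and obtain such a route with all its gaps in $\sqsubseteq$. So the model of $\Gamma'$ given by (V1) refutes $A\I B$. It is countable and linear.

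By (V2), its pomonoid embeds into a linear residuated lattice, and hence into a countable one. Jenei and Montagna~\cite{JM} proved that every nontrivial countable linear residuated lattice embeds into $[0,1]$ with a left-continuous t-norm. This gives the required countermodel.
\end{proof}

The number of premises in \Lin{} is unbounded, and we shall see that this cannot be avoided. For some individual t-norms it can.

\begin{remark}\label{rem:prod}
The product t-norm has a $2$-ary axiomatization. Add to \Ax{} and \Cut{}, for all $n\geq1$, the sound rules
\[
\frac{A^n\I B^n}{A\I B},\qquad\qquad \frac{AC\I BC,\quad A^n\I C}{A\I B}.
\]
Completeness is a standard use of linear programming duality. Let a finite $\Gamma$ entail $A\I B$ over the product. Let $R$ be the finite set of variables $p$ with $\Gamma\vdash A^n\I p$ for some $n$. Let $E_i\I F_i$ be the formulas of $\Gamma$ whose antecedents use only variables in $R$. The same is then true of the $F_i$, and the evaluation which is $1$ on $R$ and $0$ elsewhere shows that it is true of $B$.

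Regard multisets as vectors. Evaluating $p\in R$ by $\exp(-\nu_p)$ and other variables by $0$, we see that $\nu\geq0$ and $\nu\cdot(E_i-F_i)\geq0$ for all $i$ imply $\nu\cdot(A-B)\geq0$. By Farkas' lemma, $A^NF=B^NEG$ for some $N\geq1$ and some $G$, where $E=\prod E_i^{\lambda_i}$ and $F=\prod F_i^{\lambda_i}$ with integers $\lambda_i\geq0$. Hence $\Gamma\vdash A^NF\I B^NF$, and $\Gamma\vdash A^{Nn}\I F$ for some $n$. The two added rules give $A\I B$.
\end{remark}

\section{Incompleteness}\label{sec:incompl}

To exclude $k$-ary axiomatizations we follow the method of~\cite{CFP} and exhibit a set of formulas closed under all sound inferences from $k$ premises. The following form of the method will be used twice. Given $k$ and $n$, call $S\subseteq[n]$ \emph{small} if $|S|\leq k+1$. Given $\Gamma$ and $\K$, a \emph{consequence} is a formula $\varphi$ in the variables of $\Gamma$ such that $\Gamma\models_\K\varphi$. Sans-serif letters denote variables.

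\begin{theorem}[locality criterion]\label{th:local}
Let $\X_0,\dots,\X_n$, $n\geq1$, be sets of variables of\/ $\Gamma$ with $\vu,\vv\in\X_0$. For each small $S$, let $e_S$ be an evaluation in a fixed member of $\K$ which refutes $\vu\I\vv$. Suppose that all $e_S$ agree on $\X_0$, that all $e_S$ with $i\in S$ agree on $\X_i$, and that:
\begin{itemize}
\item[\rm(a)] for each formula $\vu\I F$ in $\Gamma$ there is $i\in[n]$ such that all $e_S$ with $i\in S$ satisfy it;
\item[\rm(b)] every $e_S$ satisfies every consequence $E\I F$ with $E\neq\vu$;
\item[\rm(c)] for each consequence $\vu\I F$ there is $i\in[n]$ such that all variables of $F$ lie in $\X_0\cup\X_i$.
\end{itemize}
Then $\Gamma\nvdash^k_\K\vu\I\vv$.
\end{theorem}
\begin{proof}
Substituting $\top$ for the variables not in $\Gamma$, we may assume that all lines of a derivation are consequences. Call $i$ a \emph{witness} for a formula if all $e_S$ with $i\in S$ satisfy the formula. We show by induction that every line has a witness. This suffices, since $\vu\I\vv$ has none.

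By (a) and (b), we need only treat a line $\vu\I F$ entailed by earlier lines with witnesses $i_1,\dots,i_m$, where $m\leq k$. Take $i$ from (c) and put $S=\{i,i_1,\dots,i_m\}$. Then $e_S$ satisfies those lines and hence $\vu\I F$. Every $e_{S'}$ with $i\in S'$ agrees with $e_S$ on the variables of this formula. So $i$ is a witness.
\end{proof}

An \emph{obstruction} in a pomonoid is a tuple $(u,x,x',y,y')$ such that, with $w=x'y'$,
\begin{gather}
x'\leq x,\qquad y'\leq y,\qquad x'y=xy'=w, \label{eq:O1}\\
w<u\leq xy,\qquad ux=wx,\qquad uy=wy. \label{eq:O2}
\end{gather}
We shall need the following identities:
\begin{gather}
wx=wx',\qquad wy=wy',\qquad wu=ww, \label{eq:absorb}\\
ua=wa\quad\text{for } a\in\{x,x',y,y',u\}. \label{eq:ua}
\end{gather}
Indeed, $wx=x'(xy')=wx'$, and symmetrically $wy=wy'$. Hence $ww\leq wu\leq wxy=ww$. Furthermore, $ux'\leq xyx'=wx=wx'$, and symmetrically $uy'\leq wy'$. Finally, $uu\leq uxy=wxy=wu$. The reverse inequalities in~\eqref{eq:ua} follow from $w\leq u$.

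\begin{theorem}[obstruction theorem]\label{th:gates}
Suppose that $\K$ omits a finite poset, that $\mathbf 3$ embeds into a member of $\K$, and that a member of $\K$ has an obstruction. Then $\K$ has no $k$-ary axiomatization for any $k$.
\end{theorem}
\begin{proof}
Let $P$ be the omitted poset. It has at least two elements, so the set $D=\{(a,b)\in P\times P;\ a\nleq b\}$ is nonempty. Fix $k$, choose $H$ with $2^H>k+1$, and put $r=|D|$ and $n=r^H$.

\medskip\noindent\emph{The theory.}
We define \emph{gates} of heights $0,\dots,H$. A gate of height $0$ is a number $i\in[n]$, and its \emph{support} is $\{i\}$. A gate of height $t+1$ is a family $g=(g_d,o_d)_{d\in D}$, where $o_d\in D$ and the $g_d$ are gates of height $t$ with pairwise disjoint supports. The $g_d$ are the \emph{children} of $g$, and the support of $g$ is the union of their supports.

Each gate $g$ has its own variables $\vz^g_a$ for $a\in P$ and $\vq^g_d$ for $d\in D$. For $d=(a,b)\in D$ put
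\[
I^g_d=\vz^g_a\,\vq^g_d,\qquad O^g_d=\vz^g_b\,\vq^g_d.
\]
Let $\Gamma$ be the finite theory consisting of the following formulas, for all $d\in D$:
\begin{align}
\vz^g_a&\I\vz^g_b &&\text{for all gates $g$ and all $a\leq b$ in $P$}, \label{eq:G1}\\
\vu&\I I^i_d &&\text{for } i\in[n], \label{eq:G2}\\
O^{g_d}_{o_d}&\I I^g_d &&\text{for $g=(g_d,o_d)_{d\in D}$ of positive height}, \label{eq:G3}\\
O^g_d&\I\vv &&\text{for $g$ of height $H$}. \label{eq:G4}
\end{align}

We claim that $\Gamma\models_\K\vu\I\vv$. Let $e$ be a model in a member of $\K$. For each gate $g$, the map $a\mapsto e(\vz^g_a)$ is monotone by~\eqref{eq:G1} and is not an embedding. So $e(\vz^g_a)\leq e(\vz^g_b)$ for some $d=(a,b)\in D$, and thus $e(I^g_d)\leq e(O^g_d)$. By induction on $t$, every subset of $[n]$ of size $r^t$ is the support of a gate $g$ of height $t$ with $e(\vu)\leq e(O^g_o)$ for some $o\in D$. For $t=0$ this follows from~\eqref{eq:G2}. For the step, split the subset into $r$ equal parts indexed by $D$, and choose $(g_d,o_d)$ for each part by the induction hypothesis. The resulting gate $g$ has $e(\vu)\leq e(I^g_d)$ for all $d$ by~\eqref{eq:G3}, and so $e(\vu)\leq e(O^g_d)$ for some $d$. For $t=H$, formula~\eqref{eq:G4} proves the claim.

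By~\eqref{eq:local}, it remains to apply Theorem~\ref{th:local}. Let $\X_0=\{\vu,\vv\}$, and let $\X_i$ consist of the variables of gate $i\in[n]$.

\medskip\noindent\emph{The evaluations.}
For small $S$, let $C_S$ be the classical closure of $\bigcup_{i\in S}\X_i$ under $\Gamma$. That is, $C_S$ is the least superset which contains the variables of the consequent of a formula in $\Gamma$ whenever it contains those of the antecedent. Since $\vu$ occurs in no consequent, $\vu\notin C_S$.

We claim that if $g$ has height $t$ and both variables of $O^g_d$ are in $C_S$, then the support of $g$ contains at least $2^t$ elements of $S$. For $t=0$ this holds because $\vu\notin C_S$. Let $t>0$ and $d=(a,b)$. The variable $\vq^g_d$ can enter $C_S$ only through formula~\eqref{eq:G3} for $g$ and $d$. The variable $\vz^g_b$ can enter only through formula~\eqref{eq:G3} for $g$ and some $d'=(a',b')$ with $a'\leq b$, possibly followed by~\eqref{eq:G1}. Since $a\nleq b$, we have $d'\neq d$. The induction hypothesis applies to both $g_d$ and $g_{d'}$, whose supports are disjoint. This proves the claim. As $|S|<2^H$, it follows that $\vv\notin C_S$.

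Take an obstruction in a member of $\K$. Put $e_S(\vu)=u$ and $e_S(\vv)=w$. Give $\vz$-variables the value $x$ inside $C_S$ and $x'$ outside. Give $\vq$-variables the value $y$ inside $C_S$ and $y'$ outside. These evaluations refute $\vu\I\vv$ and agree as required. Condition (a) holds because $u\leq xy$.

\medskip\noindent\emph{Condition} (b).
Fix $S$ and consider three evaluations:
\[
\begin{array}{c|ccc}
 & \text{$\vz$-variables} & \text{$\vq$-variables} & \vu \text{ and } \vv\\ \hline
m_0 & x & y & xy\\
m_1 & \text{as in } e_S & y' & w\\
m_2 & x' & \text{as in } e_S & w
\end{array}
\]
Each is a model of $\Gamma$: it satisfies~\eqref{eq:G1}, and by~\eqref{eq:O1} it gives the same value to $\vu$, $\vv$ and all $I^g_d$ and $O^g_d$. Let $E\I F$ be a consequence with $E\neq\vu$.

Suppose first that all variables of $E$ lie in $C_S$. The characteristic function of $C_S$ is a model of $\Gamma$ in $\mathbf 2$, and $\mathbf 2$ embeds into a member of $\K$. So all variables of $F$ lie in $C_S$ too, and $e_S(E)=m_0(E)\leq m_0(F)=e_S(F)$.

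Suppose now that $E$ has a variable outside $C_S$. Both $m_1$ and $m_2$ lie pointwise below $e_S$. It is therefore enough to find $j\in\{1,2\}$ with $e_S(E)=m_j(E)$, for then $e_S(E)\leq m_j(F)\leq e_S(F)$. If $E$ has only $\vz$-variables, take $j=1$. If it has only $\vq$-variables, take $j=2$. Otherwise one of the following applies to the product $e_S(E)$.
\begin{itemize}
\item $E$ contains $\vv$, which contributes a factor $w$.
\item $E$ contains $\vu$ but not $\vv$. As $E\neq\vu$, the product has another factor, so by~\eqref{eq:ua} one factor $u$ can be replaced by $w$.
\item $E$ contains a $\vz$-variable and a $\vq$-variable, not both in $C_S$. By~\eqref{eq:O1}, together they contribute $w$.
\end{itemize}
In each case, the same part of $E$ has value $w$ under $m_1$. In the presence of the factor $w$, the identities~\eqref{eq:absorb} let us replace every remaining factor by its value under $m_1$. Hence $e_S(E)=m_1(E)$.

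\medskip\noindent\emph{Condition} (c).
Let $\vu\I F$ be a consequence. We construct models of $\Gamma$ in $\mathbf 3$ with $\vu\mapsto h$ and $\vv\mapsto1$. In such a model $F$ cannot have value $0$.

Suppose $F$ contains a variable of a gate $g$ of positive height. Let $\mathcal G$ consist of $g$ and its descendants. Because children have disjoint supports, each $i$ in the support of $g$ occurs in exactly one pair $(i,o)$ in a member of $\mathcal G$ of height $1$. Write $o=(a,b)$. Assign $h$ to $\vq^i_o$ and to all $\vz^i_c$ with $c\leq b$, and assign $1$ to the other variables of gate $i$. Assign $0$ to all variables of the gates of positive height in $\mathcal G$. Assign $1$ to all variables of the gates outside $\mathcal G$.

Formulas~\eqref{eq:G1} and~\eqref{eq:G4} clearly hold. For $(i,o)$ as above, $\vz^i_a$ has value $1$ since $a\nleq b$. So each $I^i_d$ has value at least $h$, and~\eqref{eq:G2} holds. Moreover, $O^i_o$ has value $h^2=0$. Hence in~\eqref{eq:G3} the antecedent has value $0$ if the gate of the consequent is in $\mathcal G$, and the consequent has value $1$ otherwise. We have a model in which $F$ has value $0$, a contradiction.

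Suppose $F$ contains variables of two different gates of height $0$. Assign $1$ to all variables of the gates of positive height. In each gate of height $0$, assign $h$ to all variables of one kind ($\vz$ or $\vq$) and $1$ to those of the other kind. Every such assignment is a model. We can choose the kinds so that the two variables of $F$ both receive $h$, and again $F$ has value $0$. This proves (c).
\end{proof}

A structure can violate~\eqref{eq:crit} without supplying an obstruction directly. In the next theorem, the assumed axiomatization is itself used to produce one, possibly in another member of the class.

\begin{theorem}[forcing an obstruction]\label{th:force}
Let $\K$ be a class of join-distributive pomonoids which omits a finite poset and satisfies the identity $a^2=a^3$. If $\K$ has a $k$-ary axiomatization and some member violates~\eqref{eq:crit}, then some member has an obstruction.
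\end{theorem}
\begin{proof}
A \emph{frame} is a tuple $(u,v,c,x,x',y,y')$ in a member of $\K$ such that $u\nleq v$ and, with $w=x'y'$, we have~\eqref{eq:O1} and
\begin{gather}
uc=v=vc,\qquad ua=va \text{ for } a\in\{u,v,x,x',y,y'\}, \label{eq:F1}\\
u^2\leq w\leq v,\qquad u\leq xy. \label{eq:F2}
\end{gather}
In a frame, $w\leq v<u$. So a frame with $ux=wx$ and $uy=wy$ yields an obstruction.

Frames exist. Take $u\leq a^2$ with $au<u$, and put $c=a^2$ and $v=uc$. Then $c$ is idempotent and $v<u\leq c$. Also $u^2c=u^2$, since $u^3\leq u^2c\leq u^2$. It follows that $(u,v,c,c,u^2,c,u^2)$ is a frame.

We prove the following claim.
\begin{quote}
Given a frame, there is a frame with $uy=wy$. If the given frame satisfies $ux=wx$, the new one can be chosen to satisfy this too.
\end{quote}
The definition of a frame is symmetric in $(x,x')$ and $(y,y')$. Applying the claim, exchanging the two pairs, and applying it again therefore proves the theorem.

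\medskip\noindent\emph{The theory.}
Let the omitted poset $P$ have $r$ elements, and put $n=r(k+1)$. Take $\X_0=\{\vu,\vv,\vc\}$ and blocks $\X_j=\{\vx_j,\vx'_j,\vy_j,\vy'_j\}$ for $j\in[n]$. For every $j$, let $\Gamma$ state~\eqref{eq:O1}, \eqref{eq:F1} and~\eqref{eq:F2} of the tuple $(\vu,\vv,\vc,\vx_j,\vx'_j,\vy_j,\vy'_j)$. Here $w$ is written as $\vx'_j\vy'_j$ and an equality as two formulas. If the given frame has $ux=wx$, let $\Gamma$ state this for every $j$ as well. Finally, include
\begin{align}
\textstyle\prod_{j\in J}\vy_j\I\vu\qquad\text{for all } J\subseteq[n] \text{ with } |J|=k+2. \label{eq:Y}
\end{align}
We use Theorem~\ref{th:local} to show that $\Gamma\nvdash^k_\K\vu\I\vv$.

For small $S$, define $m_S$ from the given frame by $\vu,\vv\mapsto v$, $\vc\mapsto c$, and
\[
(\vx_j,\vx'_j,\vy_j,\vy'_j)\mapsto
\begin{cases}
(x,x',y,y') & \text{if } j\in S,\\
(c,c,v,v) & \text{if } j\notin S.
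\end{cases}
\]
This is a model of $\Gamma$. The formulas for $j\in S$ follow from the frame conditions and $v\leq u$. Those for $j\notin S$ follow from $vc=v$. Each product in~\eqref{eq:Y} has a factor $v$, because $|J|>|S|$.

Let $e_S$ differ from $m_S$ only by $e_S(\vu)=u$. These evaluations refute $\vu\I\vv$ and agree as required. The only formulas of $\Gamma$ with antecedent $\vu$ are $\vu\I\vx_j\vy_j$, and these hold for $j\in S$. This is (a).

Let $E\neq\vu$. In the product $e_S(E)$, every occurrence of $\vu$ is accompanied by another factor from $\{u,v,c,x,x',y,y'\}$. By~\eqref{eq:F1} we can replace the values of these occurrences by $v$, one at a time. Thus $e_S(E)=m_S(E)$. Since $m_S$ is a model lying pointwise below $e_S$, condition (b) follows.

For (c), send $\vu,\vv$ to $u$ and $\vc$ to $1$. Send each block to $(1,1,u,u)$ or to $(u,u,1,1)$, using the second option for at most two blocks. As $k+2\geq3$, every such assignment is a model of $\Gamma$. If $F$ has variables from two different blocks, we can give both the value $u$. Then $F$ has value at most $u^2<u$, so $\vu\I F$ is not a consequence.

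\medskip\noindent\emph{The new frame.}
By Theorem~\ref{th:local} and~\eqref{eq:local}, some model of $\Gamma$ in a member of $\K$ refutes $\vu\I\vv$. From now on, $u,v,c,x_j,x'_j,y_j,y'_j$ denote its values. Each $j$ gives a frame. We show that $y_j^2\leq u$ for some $j$.

Suppose not. For $J\subseteq[n]$ put $d_J=\prod_{j\in J}y_j^2$. Squares are idempotent, so $d_Jd_{J'}=d_{J\cup J'}$. Call $J$ \emph{free} if $d_J\nleq u$. All singletons are free, and by~\eqref{eq:Y} free sets have at most $k+1$ elements. The maximal free sets cover $[n]$, so there are $r$ distinct ones, $J_1,\dots,J_r$. The elements $a_i=d_{J_i}$ satisfy
\[
a_i^2=a_i\nleq u,\qquad a_ia_l\leq u\quad\text{for } i\neq l.
\]
No $a_i$ lies below a join of other $a_l$, for otherwise join-distributivity would give $a_i=a_i^2\leq\bigvee_l a_ia_l\leq u$. Identify the elements of $P$ with $1,\dots,r$. Then $p\mapsto\bigvee\{a_i;\ i\leq_P p\}$ is an embedding of $P$, a contradiction.

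So take $j$ with $y_j^2\leq u$, and put $w_j=x'_jy'_j$. Since $u\leq y_j$ and $u^2\leq w_j\leq u$, we get
\[
uy_j\leq y_j^2=y_j^4\leq u^2=u^3\leq w_jy_j\leq uy_j.
\]
The $j$th frame is as claimed.
\end{proof}

Elements of infinite order need a different argument, because by Remark~\ref{rem:prod} they are compatible with a $2$-ary axiomatization.

\begin{theorem}[infinite order]\label{th:torsion}
If $\K$ has bounded width and some member has an element of infinite order, then $\K$ has no finite axiomatization.
\end{theorem}
\begin{proof}
Let $a$ have infinite order, so that $a^m\leq a^{m'}$ iff $m\geq m'$. For a prime $p$, let $\mathbf M_p$ be the additive monoid $\{(0,0)\}\cup(\Z_{>0}\times\Z/p\Z)$. Put $(m,g)\leq(m',g')$ iff $m>m'$ or the pairs are equal. This is a pomonoid.

We show that a rule sound in $\K$ is sound in $\mathbf M_p$ for all large $p$. Let it have $t$ variables, premises $E_i\I F_i$ and conclusion $E\I F$. Regard multisets as vectors in $\Z^t$, and let $W$ consist of the unit vectors and the vectors $E_i-F_i$. For each subset of $W$ whose rational span contains $E-F$, fix a positive integer $d$ such that its integer span contains $d(E-F)$. Let $p$ exceed these finitely many integers.

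Suppose an evaluation in $\mathbf M_p$ satisfies the premises but not the conclusion. Let $\nu\in\Z^t_{\geq0}$ and $\gamma\in(\Z/p\Z)^t$ be its two components. Then $\nu$ has nonnegative scalar product with all of $W$. The evaluation by the powers $a^{\nu_1},\dots,a^{\nu_t}$ thus satisfies the premises, and so $\nu\cdot(E-F)\geq0$. Since the conclusion fails in $\mathbf M_p$,
\[
\nu\cdot(E-F)=0,\qquad \gamma\cdot(E-F)\neq0.
\]
Let $W_0$ consist of the members of $W$ orthogonal to $\nu$. By the definition of $\mathbf M_p$, the vector $\gamma$ annihilates $W_0$. By the choice of $p$, the vector $E-F$ is then outside the rational span of $W_0$. Choose $\delta\in\Z^t$ orthogonal to $W_0$ with $\delta\cdot(E-F)<0$. For large $N$, the vector $\mu=N\nu+\delta$ has nonnegative scalar product with all of $W$, while $\mu\cdot(E-F)<0$. So the powers $a^{\mu_1},\dots,a^{\mu_t}$ refute the rule in $\K$, a contradiction.

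A finite axiomatization would therefore be sound in some $\mathbf M_p$ with $p$ larger than all antichains in $\K$. Let $\Gamma$ state the equalities $\vx_i\vx_j=\vy_{i+j}$ for $i,j\in\Z/p\Z$. In a model $e$ in a member of $\K$, there are $i\neq j$ with $e(\vx_i)\leq e(\vx_j)$. Multiplying by $e(\vx_{l-i})$ gives $e(\vy_l)\leq e(\vy_{l+j-i})$ for all $l$. As $p$ is prime, all $e(\vy_l)$ are equal. Hence $\Gamma\models_\K\vy_0\I\vy_1$. But $\vx_i\mapsto(1,i)$, $\vy_i\mapsto(2,i)$ is a model of $\Gamma$ in $\mathbf M_p$ which refutes this formula, so the formula is not derivable.
\end{proof}

\section{Classification}\label{sec:class}

We can now prove the two results announced in the introduction.

\begin{theorem}[prescribed scale]\label{th:scales}
Let $\Lambda$ be a bounded lattice with at least two elements.
\begin{itemize}
\item[\rm(i)] If $|\Lambda|=2$, then \Ax, \Cut{} and $A\I AA$ axiomatize $\T(\Lambda)$.
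\item[\rm(ii)] If the longest chains of $\Lambda$ have three elements, then \Ax, \Cut{} and \Dra{} axiomatize $\T(\Lambda)$.
\item[\rm(iii)] If every finite poset embeds into $\Lambda$, then \Ax{} and \Cut{} axiomatize $\T(\Lambda)$.
\item[\rm(iv)] In all other cases, $\T(\Lambda)$ has no $k$-ary axiomatization for any $k$.
\end{itemize}
In particular, \Ax{} and \Cut{} axiomatize $\T(\Lambda)$ iff every finite poset embeds into $\Lambda$.
\end{theorem}
\begin{proof}
Part (i) is (V4), and (iii) is Theorem~\ref{th:univ}.

In (ii), the drastic t-norm on $\Lambda$ contains $\mathbf 3$. By Theorem~\ref{th:dra}, it suffices to check that \Dra{} is sound. For this it is enough that $a\leq cd$ implies $ac=a$ or $ad=a$. This is clear if $a=0$, $c=1$ or $d=1$. Otherwise the absence of four-element chains forces $a=cd=c=d$, and then $ac=a$.

In (iv), $\Lambda$ omits a finite poset and has a chain $0<u<c<1$. Let $1$ be neutral. For $a,b\neq1$, put $ab=c$ if $a,b\geq c$, and $ab=0$ otherwise. This operation is commutative and monotone. It is associative because a product of three elements other than $1$ equals $c$ if all three are at least $c$, and equals $0$ otherwise. Now $(u,c,0,c,0)$ is an obstruction and $\{0,u,1\}$ is a copy of $\mathbf 3$, so Theorem~\ref{th:gates} applies.

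Finally, in (i) and (ii) the formula $\vx\vx\I\vx\vx\vx$ is valid, while by (V3) it is not provable from the empty theory by \Ax{} and \Cut.
\end{proof}

\begin{theorem}[prescribed operations]\label{th:classes}
Let $\K$ be a nonempty class of join-distributive pomonoids of bounded width. The following are equivalent:
\begin{itemize}
\item[\rm(i)] $\K$ has a finite axiomatization;
\item[\rm(ii)] in every member of $\K$, $b\leq a^2$ implies $ab=b$;
\item[\rm(iii)] $\models_\K$ is one of $\models_{\mathbf 1}$, $\models_{\mathbf 2}$, $\models_{\mathbf 3}$.
\end{itemize}
If all elements of all members of $\K$ have finite order, these conditions are also equivalent to:
\begin{itemize}
\item[\rm(iv)] $\K$ has a $k$-ary axiomatization for some $k$.
\end{itemize}
\end{theorem}
\begin{proof}
Assume (ii). If $a\leq cd$, then $a\leq(c\vee d)^2$, and so $a=a(c\vee d)=ac\vee ad$. Hence \Dra{} is sound in $\K$. Taking $b=a^2$ in (ii) gives $a^2=a^3$. If some element is not idempotent, then $\mathbf 3$ embeds into a member, and $\models_\K$ equals $\models_{\mathbf 3}$ by Theorem~\ref{th:dra}. If all elements are idempotent and some member is nontrivial, then $\mathbf 2$ embeds into it, and $\models_\K$ equals $\models_{\mathbf 2}$ by (V4). Otherwise all members are trivial. This proves (iii).

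Condition (iii) implies (i) by Theorem~\ref{th:dra} and (V4); for $\mathbf 1$ the axiom $A\I B$ suffices. Clearly, (i) implies (iv).

Now let (ii) fail. If some element has infinite order, (i) fails by Theorem~\ref{th:torsion}. So let all elements have finite order. We show that (iv) fails.

Suppose $a^2\neq a^3$ for some $a$. The least $t$ with $a^t=a^{t+1}$ is then at least $3$. So $(a^{t-1},a,a^t,a,a^t)$ is an obstruction and $\{a^t,a^{t-1},1\}$ is a copy of $\mathbf 3$. Theorem~\ref{th:gates} refutes (iv).

Suppose instead that $a^2=a^3$ throughout $\K$. Take $b\leq a^2$ with $ab<b$. Then $b^2\leq ab<b$, so $\{b^2,b,1\}$ is a copy of $\mathbf 3$. If (iv) held, Theorem~\ref{th:force} would supply an obstruction, contradicting Theorem~\ref{th:gates}.
\end{proof}

\begin{remark}
Bounded width cannot simply be dropped from Theorem~\ref{th:classes}: the class of all residuated lattices violates (ii) and is axiomatized by \Ax{} and \Cut. The finite order hypothesis for (iv) cannot be dropped either, by Remark~\ref{rem:prod}.
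\end{remark}

\section{Propositional vs.\ Relational Semantics}\label{sec:rel}

In the relational semantics, each attribute has a reflexive similarity with values in a common pomonoid. A pair of tuples determines an evaluation, which assigns to each attribute the similarity of their two values. A relation satisfies a formula if all these evaluations do.

The translation of~\cite[Theorem~10]{Vy} does not change the pomonoid, so it works for any class $\K$. In one direction, all evaluations determined by a relational model of $\Gamma$ are models of $\Gamma$. In the other, an evaluation $e$ of finitely many attributes is realized by two tuples whose values at each $p$ are similar to degree $e(p)$ in both directions. A tuple paired with itself gives the constant evaluation $1$, which satisfies every formula. Thus, for finite theories, entailment over relations with degrees in members of $\K$ is $\models_\K$, and both classifications hold for databases.

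\begin{example}
Consider constraints such as~\eqref{eq:cars} under the usual choices of $\otimes$; see~\cite{KMP} for these t-norms.

(a) The minimum and the drastic t-norm satisfy~\eqref{eq:crit}. Their logics are $\models_{\mathbf 2}$ and $\models_{\mathbf 3}$, respectively.

(b) No continuous t-norm other than the minimum has a finite axiomatization. Indeed, \eqref{eq:crit} makes every square idempotent, and by continuity every degree is a square. In particular the product, used in the database example of~\cite{Vy}, has a $2$-ary axiomatization but no finite one.

(c) For both the {\L}ukasiewicz t-norm and the nilpotent minimum, the tuple $(\frac13,\frac23,0,\frac23,0)$ is an obstruction and $\{0,\frac13,1\}$ is a copy of $\mathbf 3$. By Theorem~\ref{th:gates}, no class of linear pomonoids containing either of them has a $k$-ary axiomatization. This applies to the classes of all t-norms, all left-continuous t-norms and all continuous t-norms. So \Lin{} cannot be replaced by rules with boundedly many premises.

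(d) A finite {\L}ukasiewicz chain has a $k$-ary axiomatization for some $k$ iff it has at most three elements. For any finite residuated lattice, the same question is decided by checking~\eqref{eq:crit} in its multiplication table.

(e) Let the degrees be vectors in $[0,1]^d$ for a fixed $d\geq1$, with $\otimes$ unspecified. This lattice omits every finite poset of order dimension greater than $d$. So it falls under Theorem~\ref{th:scales}\,(iv).
\end{example}

\section{Related Work}\label{sec:related}

The logic, its completeness over all pomonoids and its Boolean extension are due to Vychodil~\cite{Vy}. His Remark~6 gives one inference which is valid on chains and not provable by \Ax{} and \Cut. That example is, in our terms, a single gate for the two-element antichain, and it is the starting point of Theorem~\ref{th:gates}.

The closest algebraic result is that of Jackson and Volkov~\cite{JV}. They consider semigroups whose quasivariety contains a $3$-nilpotent semigroup or a semigroup of index more than $2$. They prove that such a semigroup has no finite basis of quasi-identities if it is finite, or is faithfully represented by injective partial maps or by order-preserving maps on a chain. For linear or finite structures with $a^2\neq a^3$, our negative results are ordered counterparts of theirs. They are not direct consequences, since rules for MFDs may use the order in their premises and in all intermediate steps. Theorem~\ref{th:classes} also gives a necessary and sufficient condition. It covers the case $a^2=a^3$, in which both outcomes occur and Theorem~\ref{th:force} is used.

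The notion of a $k$-ary axiomatization and the method of closed sets come from Casanova, Fagin and Papadimitriou~\cite{CFP}, who applied them to functional and inclusion dependencies. Passing a disjunction upward through layers of gates is in the spirit of the pebbling formulas of proof complexity~\cite{BW}. Extending a t-norm from a part of a lattice to the whole, as in Theorem~\ref{th:univ}, is a familiar construction, cf.~\cite{SKM}. Theorem~\ref{th:lin} and Remark~\ref{rem:prod} use standard methods and are included to delimit the negative results.

Aguzzoli, Bianchi and Valota~\cite{ABV} study the logic of residuated chains with the drastic product, in the full language with implication. Theorem~\ref{th:dra} concerns derivations which stay within MFDs. Draisma, Metcalfe and Santschi~\cite{DMS} recently proved that the universal theory of totally ordered commutative monoids is decidable. Their result concerns deciding entailment, whereas ours concern the rules needed to derive it.

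\section{Conclusion and Open Problems}\label{sec:concl}

We have determined the nontrivial bounded lattices whose t-norms are axiomatized by the two rules of~\cite{Vy}, and those for which some finite system exists. For classes of join-distributive pomonoids of bounded width, finite axiomatizability reduces to the two-variable condition~\eqref{eq:crit}. In this range, the only nontrivial finitely axiomatizable logic besides the classical one is given by \Dra.

The following problems are not settled here:
\begin{itemize}
\item describe the classes of linear pomonoids which have elements of infinite order and admit a $k$-ary axiomatization;
\item decide whether bounded width in Theorem~\ref{th:classes} can be weakened to omitting some finite poset (our proof needs bounded width only in Theorem~\ref{th:torsion});
\item classify the finitely axiomatizable finite pomonoids which are not join-distributive.
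\end{itemize}

\end{document}
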